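# A short proof of the iteration bound for the long-step primal-dual path-following algorithm for weighted determinant maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted determinant maximization problem is a semidefinite program (SDP) with weighted logdet terms added to its objective. Tsuchiya and Xia gave a long-step path-following algorithm for it, which starts from a feasible point in a wide neighborhood of the central trajectory and uses search directions from the commutative class. For fixed algorithm parameters, they proved that $\mathcal O(\sqrt{G_\infty}N\log(1/\varepsilon)+N)$ iterations reduce the extended normalized duality gap by a factor of $\varepsilon$. Here $N$ is the total order of the matrix blocks and $G_\infty\ge1$ is a condition number of the scalings. We give a short, self-contained proof in which $G_\infty$ never enters, and so obtain the bound $\mathcal O(N\log(1/\varepsilon)+N)$ for the whole commutative class. We assume that the requested gap is not below the smallest weight. This is necessary for termination, and it is automatic when some block has no logdet term.

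## 1 Introduction

In this paper, we revisit the complexity of long-step path-following for semidefinite programs with weighted logdet terms. Applications of such problems are surveyed in [12]. Tsuchiya and Xia [11] extended the standard primal-dual framework to them and proved polynomiality of the long-step algorithm. Our purpose is to give a simpler proof of their main theorem.

The long-step algorithm goes back to Kojima, Mizuno and Yoshise [2] in linear programming. For SDP, Monteiro [5] obtained an $\mathcal O(N^{3/2}\log(1/\varepsilon))$ bound with the HRVW/KSH/M direction [1, 3, 5]. Sturm and Zhang [10] reached $\mathcal O(N\log(1/\varepsilon))$ by changing the direction. Monteiro and Zhang [8] treated the whole commutative class, with a factor $\sqrt{G_\infty}$ that equals one for the Nesterov–Todd direction [9]. The same factor appears in the survey [6] and in the analysis of another wide neighborhood in [4].

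The proof in [11] follows this line. It passes to the symmetrized product of the new iterates and bounds the second-order term through symmetric Kronecker products and a condition number lemma from [6]. It then estimates $G_\infty$ for each direction, which requires upper bounds on the eigenvalues in the neighborhood.

We replace all of these steps by one computation. We write the direction as $\Delta X=UX+XU$ and $\Delta Z=VZ+ZV$. In suitable coordinates, the Newton equation says that $U+V$ is an explicit diagonal matrix. When we test the new iterate on an eigenvector for its smallest eigenvalue, $U$ and $V$ enter to first order only through this sum. Positive definiteness of the new iterate comes from the same estimates, with no continuity argument.

As a by-product, the factor $\sqrt{G_\infty}$ disappears. In the setting described in the abstract, the bound for the HRVW/KSH/M direction drops from $\mathcal O(N^{3/2}\log(1/\varepsilon)+N)$ to $\mathcal O(N\log(1/\varepsilon)+N)$. We are not aware of an earlier proof of this improvement, even for ordinary SDP.

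Several ingredients are borrowed. Scaling to commuting matrices and using the orthogonality of $\Delta X$ and $\Delta Z$ are standard [6, 8]. A related Lyapunov substitution, with $X^{1/2}$ in place of $X$, is used by Monteiro and Tsuchiya [7]. Propositions 1 and 2 and the final count of iterations are condensed forms of arguments in [11], and we prove them in full. The new part is the pair of Lemmas 1 and 2.

In §2 we describe the problem and the algorithm, state the main result, and make two preliminary observations. The proof is in §3.

## 2 The weighted determinant maximization problem and the main result

### 2.1 The weighted determinant maximization problem

Let $X=\mathrm{Diag}(X_1,\dots,X_n)$ have real symmetric blocks of orders $N_1,\dots,N_n$, and put $N=\sum_iN_i$. The matrices $C$, $Z$, $\Delta X$ and $\Delta Z$ have the same form, and $A\bullet B=\mathrm{Tr}\,AB$. The problem is

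$$
\min\ C\bullet X-\sum_{i:\,c_i>0}c_i\log\det X_i\qquad\text{s.t.}\quad \mathcal AX=\mathbf b,\quad X\succeq0, \tag{1}
$$

where $\mathcal A$ is a surjective linear map onto $\mathbb R^m$ and $c_i\ge0$. A block without a logdet term has weight $c_i=0$. We write $c_{\min}=\min_ic_i$ and let $D\le N$ be the number of distinct positive weights. The primal-dual feasible region is

$$
\mathcal F=\{(X,\mathbf y,Z):\ \mathcal AX=\mathbf b,\ \ \mathcal A^*\mathbf y+Z=C,\ \ X\succeq0,\ \ Z\succeq0\},
$$

and optimality for (1) and its dual is expressed by $X_iZ_i=c_iI$ for all $i$.

### 2.2 The central trajectory and its neighborhood

The extended central trajectory consists of the points of $\mathcal F$ with $X_iZ_i=\max\{c_i,\nu\}I$ for all $i$, where $\nu>0$ is a parameter. Along it, $X\bullet Z$ equals

$$
\phi(\nu)=\sum_iN_i\max\{c_i,\nu\}.
$$

The function $\phi$ is continuous, strictly increasing and unbounded on $[c_{\min},\infty)$. Hence, whenever $X\bullet Z\ge\phi(c_{\min})$, we can define the *extended normalized duality gap* $\mu=\mu(X,Z)$ by

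$$
\phi(\mu)=X\bullet Z,\qquad \mu\ge c_{\min}. \tag{2}
$$

It is a continuous increasing function of $X\bullet Z$. For $\gamma\in(0,1)$, the neighborhood $\mathcal N_{-\infty}(\gamma)$ is the closed set of points of $\mathcal F$ at which $\mu$ is defined and

$$
\lambda_{\min}(X_iZ_i)\ \ge\ \max\{c_i,\mu\}-\gamma\mu\qquad(i=1,\dots,n). \tag{3}
$$

If $\mu>0$, then (3) forces $X\succ0$ and $Z\succ0$.

These are the definitions of [11] in compact form. The set $LD^*(X,Z)$ used there is $\{i:c_i\ge\mu\}$, and the piecewise formula for $\mu$ given there is the solution of (2). We have only added the boundary points with $\mu=c_{\min}$, so that the longest step below is always attained.

### 2.3 The path-following algorithm

Given targets $w_i>0$ and nonsingular matrices $P_i$, the scaled Newton direction at a point of $\mathcal F$ with $X,Z\succ0$ is the solution of

$$
\mathcal A\,\Delta X=0,\qquad \mathcal A^*\Delta\mathbf y+\Delta Z=0, \tag{4}
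$$

$$
\mathcal H_{P_i}(X_i\Delta Z_i+\Delta X_iZ_i)=w_iI-\mathcal H_{P_i}(X_iZ_i)\qquad(i=1,\dots,n), \tag{5}
$$

where $\mathcal H_P(M)$ is the symmetric part of $PMP^{-1}$.

The direction is in the *commutative class* if $P_iX_iP_i^T$ and $P_i^{-T}Z_iP_i^{-1}$ commute for every $i$. This holds for the Nesterov–Todd direction, where the two matrices are equal. It also holds for the HRVW/KSH/M direction, where $P_i=Z_i^{1/2}$ and the second matrix is $I$. We write

$$
(X(\alpha),\mathbf y(\alpha),Z(\alpha))=(X,\mathbf y,Z)+\alpha(\Delta X,\Delta\mathbf y,\Delta Z).
$$

**The long-step algorithm [11].** Fix $\gamma,\sigma,\varepsilon\in(0,1)$ and $(X^0,\mathbf y^0,Z^0)\in\mathcal N_{-\infty}(\gamma)$. For $k=0,1,\dots$, let $(X,\mathbf y,Z)$ be the $k$th iterate and $\mu=\mu^k$ its gap (2).

1. If $\mu^k\le\varepsilon\mu^0$, stop.
2. Set $w_i=c_i$ if $c_i\ge\mu$, and $w_i=\sigma\mu$ otherwise. Choose scalings in the commutative class and solve (4)–(5).
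3. Move to $(X(\alpha^k),\mathbf y(\alpha^k),Z(\alpha^k))$, where $\alpha^k$ is the largest step for which this point lies in $\mathcal N_{-\infty}(\gamma)$.

Throughout, we assume that

$$
\varepsilon\mu^0\ge c_{\min}. \tag{6}
$$

This is automatic if some block has no logdet term. It is not stated in [11], but it is needed there too: the gap is never below $c_{\min}$, so without (6) the test in Step 1 can never be met.

**Theorem 1** *Assume (6), and let $\eta=\gamma(1-\gamma)\sigma(1-\sigma)/32$. For any choice of scalings in the commutative class, the long-step algorithm stops after at most*

$$
\Big\lceil \frac N\eta\log\frac1\varepsilon\Big\rceil+D
$$

*iterations. For fixed $\gamma$ and $\sigma$, this is $\mathcal O(N\log(1/\varepsilon)+N)$.*

The main theorem of [11] gives the bound $\mathcal O(\sqrt{G_\infty}N\log(1/\varepsilon)+N)$, where $G_\infty$ is the supremum of $\mathrm{cond}(P_iX_iP_i^TP_iZ_i^{-1}P_i^T)$ over all blocks and iterations. It also gives $\mathcal O(N\log(1/\varepsilon)+N)$ for the Nesterov–Todd direction and $\mathcal O(N^{3/2}\log(1/\varepsilon)+N)$ for the HRVW/KSH/M direction. Since $G_\infty\ge1$, Theorem 1 implies all three assertions.

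### 2.4 Preliminary observations

Fix an iteration at which the algorithm does not stop, so that $\mu>c_{\min}\ge0$ by (6). Put

$$
m_i=\max\{c_i,\mu\},\qquad \ell_i=m_i-\gamma\mu,\qquad c^-=\max\{c_i:c_i<\mu\}.
$$

Then

$$
\lambda_{\min}(X_iZ_i)\ge\ell_i\ge(1-\gamma)\mu,\qquad |w_i-\ell_i|\le\mu, \tag{7}
$$

the last inequality because $w_i-\ell_i$ is either $\gamma\mu$ or $(\sigma+\gamma-1)\mu$.

Equation (4) gives $\Delta X\bullet\Delta Z=0$. Taking traces in (5) and using (2), we get

$$
X(\alpha)\bullet Z(\alpha)=\sum_iN_i\big[(1-\alpha)m_i+\alpha w_i\big]. \tag{8}
$$

This affine function of $\alpha$ is strictly decreasing, since $w_i\le m_i$ with strict inequality when $c_i=c_{\min}$. In particular, the steps allowed in Step 3 form a compact set, and $\alpha^k$ exists.

**Proposition 1** *Let $\alpha\ge0$, and suppose that $\mu_\alpha:=(1-\alpha+\alpha\sigma)\mu$ is at least $c^-$. Then*

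$$
\max\{c_i,\mu_\alpha\}=(1-\alpha)m_i+\alpha w_i\quad\text{for all } i,\qquad \mu(X(\alpha),Z(\alpha))=\mu_\alpha .
$$

**Proof:** Both sides of the first equation equal $c_i$ if $c_i\ge\mu$, and both equal $\mu_\alpha$ if $c_i\le c^-$. By (8), it follows that $X(\alpha)\bullet Z(\alpha)=\phi(\mu_\alpha)$. ■

Let $\lambda_{ij}$ $(j=1,\dots,N_i)$ be the eigenvalues of $X_iZ_i$. We measure the distance to the targets by

$$
E=\sum_{i,j}\frac{(w_i-\lambda_{ij})^2}{\lambda_{ij}} .
$$

**Proposition 2** *We have $E\le 2N\mu/(1-\gamma)$.*

**Proof:** Expand the squares, and use $\sum_{i,j}\lambda_{ij}=\sum_iN_im_i$ together with (7):

$$
E\le\sum_iN_i\Big(m_i-2w_i+\frac{w_i^2}{\ell_i}\Big)
=\sum_iN_i\Big(\gamma\mu+\frac{(w_i-\ell_i)^2}{\ell_i}\Big)
\le N\mu\Big(\gamma+\frac1{1-\gamma}\Big).\qquad\blacksquare
$$

## 3 Proof of the main theorem

We keep the notation of §2.4. Apply $M\mapsto P_iMP_i^T$ to $X_i$ and $\Delta X_i$, and $M\mapsto P_i^{-T}MP_i^{-1}$ to $Z_i$ and $\Delta Z_i$. The new $X_i$ and $Z_i$ commute, so a common orthogonal change of basis diagonalizes them. These operations preserve positive definiteness, the spectrum of $X_i(\alpha)Z_i(\alpha)$ and the relation $\Delta X\bullet\Delta Z=0$, and they turn $P_i$ into $I$ in (5). In Lemmas 1 and 2 we may therefore assume that

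$$
X=\mathrm{Diag}(x_1,\dots,x_N),\qquad Z=\mathrm{Diag}(z_1,\dots,z_N),\qquad P_i=I .
$$

We put $\lambda_j=x_jz_j$, and $t_j=w_i$ when the index $j$ lies in block $i$. Thus $E=\sum_j(t_j-\lambda_j)^2/\lambda_j$. For $M\succ0$ we write $\|u\|_M=(u^TMu)^{1/2}$.

**Lemma 1** *There are symmetric block diagonal matrices $U$ and $V$ such that*

$$
\Delta X=UX+XU,\qquad \Delta Z=VZ+ZV,\qquad U+V=\mathrm{Diag}\Big(\frac{t_j-\lambda_j}{2\lambda_j}\Big),
$$

*and, for every block $i$ and all $u,v\in\mathbb R^{N_i}$,*

$$
\|U_iu\|_{X_i}^2\le\frac E{\ell_i}\|u\|_{X_i}^2,\qquad \|V_iv\|_{Z_i}^2\le\frac E{\ell_i}\|v\|_{Z_i}^2 . \tag{9}
$$

**Proof:** Set

$$
U_{jk}=\frac{\Delta X_{jk}}{x_j+x_k},\qquad V_{jk}=\frac{\Delta Z_{jk}}{z_j+z_k},\qquad \omega_{jk}=(x_j+x_k)(z_j+z_k).
$$

Entry by entry, (5) reads $\omega_{jk}(U_{jk}+V_{jk})=2(t_j-\lambda_j)\delta_{jk}$. As $\omega_{jj}=4\lambda_j$, this is the formula for $U+V$. Moreover $\sum_{j,k}\omega_{jk}U_{jk}V_{jk}=\Delta X\bullet\Delta Z=0$, so

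$$
\sum_{j,k}\omega_{jk}\big(U_{jk}^2+V_{jk}^2\big)=\sum_{j,k}\omega_{jk}(U_{jk}+V_{jk})^2=E. \tag{10}
$$

For $j,k$ in block $i$ we have $\omega_{jk}\ge x_jz_k\ge\ell_i\,x_j/x_k$. Summing over that block gives

$$
\big\|X_i^{1/2}U_iX_i^{-1/2}\big\|_F^2=\sum_{j,k}\frac{x_j}{x_k}U_{jk}^2\le\frac E{\ell_i},
$$

which implies the first bound in (9). The second follows in the same way from $\omega_{jk}\ge z_jx_k\ge\ell_i\,z_j/z_k$. ■

If the right-hand side of (5) is replaced by zero, the computation (10) gives $\Delta X=\Delta Z=0$, and then $\Delta\mathbf y=0$. So the square system (4)–(5) does have a unique solution.

**Lemma 2** *Fix a block $i$ and $\alpha\in[0,1]$ with $4\alpha^2E<\ell_i$, and put $L_i=(1-\alpha)\ell_i+\alpha w_i$. Then $X_i(\alpha)\succ0$, $Z_i(\alpha)\succ0$ and*

$$
\lambda_{\min}\big(X_i(\alpha)Z_i(\alpha)\big)\ \ge\ \Big(1-\frac{4\alpha^2E}{\ell_i}\Big)^2L_i .
$$

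**Proof:** We work within block $i$ and drop its index. Put $\rho=\alpha\sqrt{E/\ell}<1/2$. By (9), $\alpha U$ has operator norm at most $\rho$ with respect to $\|\cdot\|_X$. Hence, for every $u$,

$$
u^TX(\alpha)u=\|u\|_X^2+2\alpha\,u^TXUu\ \ge\ (1-2\rho)\|u\|_X^2,
$$

so $X(\alpha)\succ0$. Inserting the factor $I-2\alpha U$ cancels the term that is linear in $\alpha$:

$$
u^TX(\alpha)(I-2\alpha U)u=\|u\|_X^2-2\alpha^2\big(\|Uu\|_X^2+u^TXU^2u\big)\ \ge\ (1-4\rho^2)\|u\|_X^2. \tag{11}
$$

The same statements hold with $Z$ and $V$ in place of $X$ and $U$.

Let $r>0$ be given by $r^2=\lambda_{\min}(X(\alpha)Z(\alpha))$. Take a real eigenvector $v$ of $X(\alpha)Z(\alpha)$ for $r^2$, and put $u=Z(\alpha)v/r$. Then

$$
X(\alpha)u=rv,\qquad Z(\alpha)v=ru .
$$

Add (11) for this $u$ to its counterpart for $v$. Since $V$ is symmetric, we obtain

$$
(1-4\rho^2)\big(\|u\|_X^2+\|v\|_Z^2\big)\ \le\ 2r\,v^T\big(I-\alpha(U+V)\big)u=2r\sum_j(1-s_j)u_jv_j, \tag{12}
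$$

where $s_j=\alpha(w-\lambda_j)/(2\lambda_j)$ by Lemma 1.

We have $\lambda_j(1+2s_j)=(1-\alpha)\lambda_j+\alpha w\ge L$, and $s_j^2\le\alpha^2E/(4\lambda_j)<1$. Therefore

$$
(1-s_j)^2L\ \le\ \lambda_j(1-s_j)^2(1+2s_j)=\lambda_j\big(1-s_j^2(3-2s_j)\big)\ \le\ x_jz_j .
$$

The right-hand side of (12) is thus at most

$$
\frac r{\sqrt L}\sum_j2\sqrt{x_jz_j}\,|u_jv_j|\ \le\ \frac r{\sqrt L}\big(\|u\|_X^2+\|v\|_Z^2\big).
$$

This gives $r\ge(1-4\rho^2)\sqrt L$, as claimed. ■

**Lemma 3** *Let $\bar\alpha=\gamma(1-\gamma)\sigma/(32N)$. If $0\le\alpha\le\bar\alpha$ and $\mu_\alpha\ge c^-$, then $(X(\alpha),\mathbf y(\alpha),Z(\alpha))\in\mathcal N_{-\infty}(\gamma)$.*

**Proof:** By (7) and Proposition 2, we have $4\alpha^2E/\ell_i\le8\alpha^2N/(1-\gamma)^2<1$. So Lemma 2 applies to every block, and together with (4) it shows that the point lies in $\mathcal F$. Since $\alpha\le1-\gamma$, (7) also gives $L_i\le\ell_i+\alpha\mu\le2\ell_i$. Using Lemma 2, Proposition 2 and Proposition 1 in turn, we find

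$$
\lambda_{\min}\big(X_i(\alpha)Z_i(\alpha)\big)\ \ge\ L_i-16\alpha^2E\ \ge\ L_i-\alpha\gamma\sigma\mu\ =\ \max\{c_i,\mu_\alpha\}-\gamma\mu_\alpha .
$$

This is condition (3), because the gap of the new point is $\mu_\alpha$. ■

**Proof of Theorem 1**

Note that $\mu_{\bar\alpha}=(1-\eta/N)\mu^k$. Let $\alpha\in(0,\bar\alpha]$ be the step for which $\mu_\alpha=\max\{\mu_{\bar\alpha},c^-\}$. By Lemma 3, we have $\alpha^k\ge\alpha$. The gap decreases along the search direction by (8), so

$$
\mu^{k+1}\ \le\ \max\big\{(1-\eta/N)\mu^k,\ c^-\big\}\ <\ \mu^k .
$$

Each iteration therefore falls under at least one of two cases:

1. $\mu^{k+1}\le(1-\eta/N)\mu^k$.
2. The interval $[\mu^{k+1},\mu^k)$ contains a positive weight, namely $c^-$.

These intervals are disjoint, so the second case occurs at most $D$ times. Once the first case has occurred $\lceil(N/\eta)\log(1/\varepsilon)\rceil$ times, the gap is at most $\varepsilon\mu^0$ and the algorithm stops. ■

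## 4 Concluding remark

We have proved the main theorem of [11] by estimating the smallest eigenvalue of $X_i(\alpha)Z_i(\alpha)$ directly. The weights in (10) control $U$ and $V$ in exactly the norms that (11) needs, which is why no condition number of the scaling appears.

When all $c_i$ vanish, we have $\mu=X\bullet Z/N$ and $D=0$. Theorem 1 then gives $\mathcal O(N\log(1/\varepsilon))$ iterations for the usual feasible long-step algorithm for SDP, with fixed $\gamma$ and $\sigma$ and any directions in the commutative class. We have not treated directions outside this class, nor the conjecture in [11] on the short-step algorithm.
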